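# PageRank for Edges: A Proof from a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge PageRank scores the links of a network by the importance that flows through them. Kucharczuk, Wąs and Skibski showed that, among non-negative edge centrality measures on finite node-weighted directed multigraphs, six axioms determine it up to the choice of a decay factor. We give a short, self-contained proof of their theorem. Uniqueness follows from one identity, obtained by merging an arbitrary node of an arbitrary graph into a two-edge path. The same proof shows that two of the axioms, Node Deletion and Edge Deletion, can be replaced by their consequence, Locality.

## 1 Introduction

Many questions about a network concern its links rather than its nodes. One way to rank links is *Edge PageRank* [3], the edge counterpart of PageRank [6]. Under this measure, a node collects a fixed fraction of the importance of its incoming edges, adds its own weight, and shares the total equally among its outgoing edges.

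An axiomatic characterization tells us what we commit to when we use such a measure. Kucharczuk, Wąs and Skibski [5] gave one for Edge PageRank by adapting six axioms for node PageRank [10]. Their proof is the only one we know of. It works upward from small graphs: after three auxiliary properties, it computes the centralities on two-edge paths, on a self-loop, and on two families of stars. An arbitrary graph is then reduced to one of these two families.

In this paper, we show that the preliminary computations can be dispensed with. We take any edge $e$ of any graph, cut out its start $v$, and merge $v$ into the middle node of a two-edge path *whose centralities are unknown*. The centrality of the last edge of the path grows by the centrality of $e$ times the out-degree of $v$. Yet the resulting path retains only two numbers from the original graph: the weight of $v$ and the total centrality of the edges entering it. So the growth is a function of these two numbers, and the same identity says that this function is additive. This yields the PageRank recursion.

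The individual graph operations that we use all appear in [5]. Our contribution is to combine them into one identity that replaces the sequence of special cases. Section 5 compares the two proofs.

## 2 Preliminaries

We work in the model of [5]. A *graph* $G=(V,E,\phi,b)$ has finite sets of nodes $V$ and edges $E$, a map $\phi:E\to V\times V$ giving the start and the end of each edge, and node weights $b:V\to\mathbb R_{\ge0}$. Parallel edges and self-loops are allowed, and fresh labels for nodes and edges are always available. We write $e:(u,v)$ when $\phi(e)=(u,v)$. If $G$ and $G'$ are *disjoint*, that is, share no nodes or edges, then $G+G'$ denotes their union.

The edges entering and leaving $v$ form the sets $E_v^-(G)$ and $E_v^+(G)$, and $\deg_v^+(G)=|E_v^+(G)|$. A *sink* is a node of out-degree zero. A node is *isolated* if no edge touches it. An edge $e:(u,v)$ is *isolated* if $u\ne v$ and no other edge touches $u$ or $v$. The set $S_u(G)$ consists of the nodes reachable from $u$ by a non-empty directed path.

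Distinct nodes $u,w$ are *out-twins* if some bijection $\psi:E_w^+(G)\to E_u^+(G)$ preserves the ends of edges. In particular, any two sinks are out-twins. To *redirect* $u$ into $w$, we delete the edges leaving $u$, move the end of each remaining edge entering $u$ to $w$, add $b(u)$ to the weight of $w$, and delete $u$.

### 2.1 Edge PageRank

An *edge centrality measure* $F$ assigns a real number $F_e(G)\ge0$ to every edge $e$ of every graph $G$. Neither continuity nor invariance under relabeling is assumed.

Given values $(z_g)_{g\in E}$ on the edges, the *inflow* of a node is the sum of the values of the edges entering it. *Edge PageRank* with decay factor $a\in[0,1)$, denoted by $PR^a(G)$, is the solution $z$ of the system

$$
\deg_v^+(G)\cdot z_e \;=\; a\sum_{g\in E_v^-(G)}z_g \;+\; b(v)
\qquad\text{for every edge } e:(v,w). \tag{1}
$$

To see that this is well defined, divide by the out-degrees and write the system as $z=aMz+\beta$. Here $M$ and $\beta$ are non-negative, and each column of $M$ sums to at most $1$. Hence $\sum_{n\ge0}(aM)^n$ converges to a non-negative inverse of $\mathrm{Id}-aM$, so (1) has exactly one solution, which is non-negative. The same argument applies to every principal submatrix of $M$.

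## 3 Axioms

We restate the six axioms of [5]. Each is required for every graph $G=(V,E,\phi,b)$.

- **Node Deletion:** Deleting an isolated node preserves all centralities.
- **Edge Deletion:** Deleting an edge that starts at $u$ preserves the centrality of every edge that starts outside $S_u(G)\cup\{u\}$.
- **Edge Multiplication:** Suppose that all edges leaving $u$ have the same end, and let $e^*$ be one of them. Deleting the others multiplies the centrality of $e^*$ by $\deg_u^+(G)$ and preserves the centralities of all other remaining edges.
- **Edge Swap:** If $e_1:(u_1,v_1)$ and $e_2:(u_2,v_2)$ have the same centrality, then changing them to $e_1:(u_1,v_2)$ and $e_2:(u_2,v_1)$ preserves all centralities.
- **Node Redirect:** Let $u,w$ be out-twins with bijection $\psi$. After $u$ is redirected into $w$, each $e\in E_w^+(G)$ has centrality $F_e(G)+F_{\psi(e)}(G)$, and all other remaining edges keep their centralities.
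- **Baseline:** An isolated edge $e:(u,v)$ has centrality $b(u)$.

We also use the following property, which appears in [5] as a consequence of the axioms.

- **Locality:** If $G$ and $G'$ are disjoint, then $F_e(G+G')=F_e(G)$ for every edge $e$ of $G$.

**Theorem 1.** *For an edge centrality measure $F$, the following are equivalent:*

*(i) $F$ satisfies Node Deletion, Edge Deletion, Edge Multiplication, Edge Swap, Node Redirect, and Baseline;*

*(ii) $F$ satisfies Locality, Edge Multiplication, Edge Swap, Node Redirect, and Baseline;*

*(iii) $F=PR^a$ for some $a\in[0,1)$.*

The equivalence of (i) and (iii) is the main theorem of [5].

**Example 1.** Locality alone does not imply Edge Deletion. The measure that assigns to each edge the out-degree of its end satisfies Locality. However, deleting the second edge of a two-edge path changes its value on the first edge from $1$ to $0$.

## 4 Proof of Uniqueness

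This section contains the complete proof of Theorem 1. We first check that (iii) implies (i).

**Lemma 2.** *For every $a\in[0,1)$, the measure $PR^a$ satisfies the six axioms in (i).*

*Proof.* Baseline is Equation (1) for an isolated edge. Node Deletion holds because deleting an isolated node does not change the system.

For Edge Deletion, let $A$ be the set of edges starting outside $S_u(G)\cup\{u\}$. Every edge entering the start of an edge of $A$ is itself in $A$. So the equations for $A$ involve only unknowns from $A$, and they are the same before and after the deletion. By Section 2.1, this subsystem has only one solution.

Each of the other three axioms prescribes values for all edges of the modified graph in terms of $PR^a(G)$. It suffices to check that these values satisfy (1) in that graph.

- *Edge Swap.* The swapped edges have equal values, so no inflow changes. Out-degrees and weights do not change either.
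- *Edge Multiplication.* By (1), the edges leaving $u$ have equal values, so $e^*$ now carries their total to their common end. Thus no inflow changes, and neither does the left-hand side of any remaining equation.
- *Node Redirect.* Deleting $\psi(e)$ and adding its value to $e$ changes no inflow, as these edges share an end. The rest of the redirection adds the inflow and the weight of $u$ to those of $w$. Since $\deg_u^+(G)=\deg_w^+(G)$, the new equation for $e\in E_w^+(G)$ is the sum of the old equations for $e$ and $\psi(e)$. Both sides of every other equation are unchanged. ∎

The rest of the proof has three steps:

- First, we derive Locality, so that (i) implies (ii) (Proposition 3).
- Next, we prove the merging identity under (ii) (Lemma 4).
- Last, we read Equation (1) off this identity, so that (ii) implies (iii) (Lemma 5).

**Proposition 3.** *Node Deletion and Edge Deletion imply Locality.*

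*Proof.* In $G+G'$, no node of $G$ is reachable from $G'$. Hence we may delete the edges of $G'$ one by one, and then its now isolated nodes, without changing the centrality of any edge of $G$. ∎

A *probe* $P$ is a path $s\xrightarrow{\,r\,}c\xrightarrow{\,q\,}t$ with fixed labels for its three nodes and two edges. For $x,y\ge0$, let $P(x,y)$ be this path with weights $x,y,0$ on $s,c,t$, respectively. We write

$$
p(x,y)=F_q(P(x,y))
\qquad\text{and}\qquad
I_v(G)=\sum_{g\in E_v^-(G)}F_g(G).
$$

At this point, the function $p$ is unknown and might depend on the labels of the probe.

**Lemma 4.** *Let $F$ satisfy (ii). For every graph $G=(V,E,\phi,b)$, edge $e:(v,w)$ of $G$, probe $P$ disjoint from $G$, and $x,y\ge0$,*

$$
p\big(x+I_v(G),\;y+b(v)\big)\;=\;p(x,y)+\deg_v^+(G)\cdot F_e(G). \tag{2}
$$

*Proof.* We first cut $v$ out of $G$. For each $g\in E$, add an isolated edge $g':(s_g,t_g)$ with fresh labels not used in $G$ or $P$. Give $s_g$ weight $F_g(G)$ and $t_g$ weight $0$. By Locality and Baseline, both $g$ and $g'$ have centrality $F_g(G)$ in the enlarged graph. Now swap the ends of $g$ and $g'$, one pair at a time. By Edge Swap, each swap preserves all centralities, so the axiom applies to the next pair as well.

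Each new node touches exactly one edge. Hence the connected component of $v$ is now a star $H$ with edges

$$
g':(s_g,v)\ \text{ for } g\in E_v^-(G)
\qquad\text{and}\qquad
g:(v,t_g)\ \text{ for } g\in E_v^+(G).
$$

The first family may be empty, and a self-loop at $v$ contributes one edge to each family. By Locality, we may discard the other components and add $P(x,y)$. Thus, in $H+P(x,y)$, edge $e$ has centrality $F_e(G)$ and edge $q$ has centrality $p(x,y)$.

We now merge the star into the probe (Figure 1).

1. Redirect each sink $t_g$ of $H$ into the sink $t$. By Node Redirect, no centrality changes.
2. All edges leaving $v$ now end at $t$. Delete all of them except $e$. By Edge Multiplication, $e$ gets centrality $\deg_v^+(G)\cdot F_e(G)$, and $q$ keeps its centrality.
3. Nodes $v$ and $c$ are now out-twins. Redirect $v$ into $c$. By Node Redirect, $q$ gets centrality $p(x,y)+\deg_v^+(G)\cdot F_e(G)$.
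4. Each node $s_g$ of $H$ is now an out-twin of $s$. Redirect these nodes into $s$. By Node Redirect, $q$ keeps its centrality.

What remains is exactly the graph $P(x+I_v(G),\,y+b(v))$, labels included. This proves (2). ∎

$$
\begin{array}{ccccc}
\{s_g\}_{g\in E_v^-(G)} & \rightrightarrows & v & \rightrightarrows & \{t_g\}_{g\in E_v^+(G)}\\[4pt]
\downarrow{\scriptstyle 4} & & \downarrow{\scriptstyle 3} & & \downarrow{\scriptstyle 1}\\[4pt]
s & \xrightarrow{\ r\ } & c & \xrightarrow{\ q\ } & t
\end{array}
$$

*Figure 1: The star $H$ (top) and the probe (bottom). Vertical arrows are the redirections, numbered by the step in which they occur.*

No further graph transformations are needed.

**Lemma 5.** *If $F$ satisfies (ii), then $F=PR^a$ for some $a\in[0,1)$.*

*Proof.* Call the pair $(I_v(G),b(v))$ the *type* of an edge $e:(v,w)$ of $G$. Take two edges of the same type, possibly in different graphs, and a probe disjoint from both graphs. By (2), the product $\deg_v^+(G)\cdot F_e(G)$ is the same for both edges. So there is a single function $h\ge0$, defined on the types that occur, such that

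$$
\deg_v^+(G)\cdot F_e(G)=h\big(I_v(G),b(v)\big)
\qquad\text{for all } G \text{ and } e:(v,w). \tag{3}
$$

Baseline gives $h(0,y)=y$ for all $y\ge0$. In any probe $P(x,y)$, edge $r$ has type $(0,x)$ and hence centrality $x$, so edge $q$ has type $(x,y)$. Therefore every type in $\mathbb R_{\ge0}^2$ occurs, and $p=h$ for every probe. Equation (2), applied to an edge of type $(x',y')$, now reads

$$
h(x+x',\,y+y')=h(x,y)+h(x',y').
$$

In particular, $h(x,y)=f(x)+y$, where $f(x)=h(x,0)$ is additive and non-negative, hence non-decreasing. Put $a=f(1)\ge0$. Following the classical argument for Cauchy's equation [2], for every integer $n\ge1$ we have

$$
a\lfloor nx\rfloor\le f(nx)=nf(x)\le a(\lfloor nx\rfloor+1).
$$

Dividing by $n$ and letting $n\to\infty$ gives $f(x)=ax$. Thus (3) says that $F(G)$ satisfies (1) for every $G$.

Finally, consider a single node of weight $1$ with one self-loop. The centrality $z\ge0$ of the loop satisfies $z=az+1$, which forces $a<1$. Hence (1) has a unique solution in every graph, and $F=PR^a$. ∎

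This completes the proof of Theorem 1.

## 5 Comparison with the Original Proof

The following ideas come from [5]:

- proving both directions through the recursive equation;
- deriving Locality from the deletion axioms;
- swapping an edge with an isolated edge of matching centrality;
- merging sinks in order to apply Edge Multiplication;
- merging paths node by node to reach Cauchy's equation;
- bounding the decay factor with a self-loop.

Two changes make the proof shorter. First, we cut the outgoing edges of $v$ as well as the incoming ones. The star then separates from the graph with fresh sinks of weight zero, which is why Locality suffices. Second, we merge the star into an unevaluated probe instead of computing its centralities. One construction then gives the reduction of the general case, independence of labels, and additivity.

The table shows what becomes of the steps of the original uniqueness proof that follow Locality, numbered as in the extended version of [5].

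| Step in [5] | In the present proof |
|---|---|
| Sink Weight (Proposition 3b) | Not needed |
| Source Edge (Proposition 3c) | An instance of (3), as $h(0,y)=y$ |
| Two-edge paths, with separate constructions for $y=0$ and general $y$ (Lemma 4) | Read off (2), followed by Cauchy's argument |
| A swap construction for $a<1$ (Lemma 5) | Substitution into (1) |
| Stars without an incoming edge (Lemma 6) | No separate evaluation |
| Stars with one incoming edge (Lemma 7) | No separate evaluation |
| General graphs, with two cases according to in-degree (Lemma 8) | The construction proving (2), with no cases |

In the other direction, tracking inflows replaces the case analyses in the appendix of [5]. For Edge Deletion, restricting to a closed subsystem replaces their auxiliary reweighted graph.

## 6 Related Work

Simplified forms of node PageRank were axiomatized by Palacios-Huerta and Volij [7] and by Altman and Tennenholtz [1]. Wąs and Skibski [10] characterized the general form. Their proof already derives Locality from the deletion axioms and obtains Cauchy's equation by redirecting one small graph into another. Locality for node centralities was proposed by Skibski et al. [8].

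In their joint treatment of four feedback centralities, Wąs and Skibski [9] define a *profit function* on a three-node graph and show by induction that it describes the contribution of an edge in larger graphs. Our function $p$ plays a similar role. More recently, Grossi et al. [4] characterized Random Walk Decay on graphs of out-degree at most one. All of these results concern node centralities.

## 7 Conclusions

We proved the characterization of Edge PageRank due to Kucharczuk, Wąs and Skibski, deriving uniqueness from a single merging identity. The proof also shows that Locality can take the place of Node Deletion and Edge Deletion.

The argument relies on the measure being defined on all graphs, since cutting edges destroys strong connectivity. It would be interesting to find a similar identity for measures defined only on strongly connected graphs, perhaps with a cycle as the probe.
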